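Claude

*Autonomous unpublished manuscript*

Functional Analysis

# A representation of monotone operators by convex cones and the G-closure problem at unbounded contrast

## Abstract

We determine the monotone operators produced by homogenization of a given family of nonlinear conductors in dimension $d\ge3$. The conductors are strictly monotone with a common power growth, the contrast is unbounded and the volume fractions are free. Up to rescaling of the fields, the limits of effective laws are exactly the maximal monotone operators which satisfy every inequality $\sum\Lambda_{ik}\langle j_i,\xi_k\rangle\ge0$ between currents and fields that is valid for the constituents. They are also the limits of the operators generated by the calculus rules for monotone operators. No rescaling is needed for families stable under dilations. As a consequence, every maximal monotone operator on $\mathbb R^d$ whose graph contains the origin is a limit of composites of Hall conductors and diodes. For $1<p<d$, the norms obtained as limits from isotropic $p$-Dirichlet energies are those of the quotients of subspaces of $L^p$.

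## Résumé

**Une représentation des opérateurs monotones par des cônes convexes et la G-fermeture à contraste non borné.** En dimension $d\ge3$, nous caractérisons, à un changement d'échelle près, les limites des lois effectives issues d'une famille de conducteurs strictement monotones de même croissance polynomiale, le contraste étant non borné et les proportions libres.

## Version française abrégée

À des points $(\xi_i,j_i)$ du graphe d'un opérateur on associe la matrice $(\langle j_i,\xi_k\rangle)$. Les matrices provenant d'une famille $\mathcal A$ de lois engendrent des cônes convexes. Sous les hypothèses précédentes, le Théorème 2.1 établit, pour un opérateur maximal monotone $M$, l'équivalence de trois propriétés : $M$ est limite de lois effectives remises à l'échelle ; $M$ est limite d'opérateurs déduits de $\mathcal A$ par les règles de calcul ; les matrices de $M$ sont adhérentes à ces cônes. La preuve combine un argument de dualité et le câblage dans $\mathbb R^d$ d'un réseau de dimension supérieure.

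## 1. Introduction

Penot [16] represents a monotone operator $M$ by the closed convex hull $p_M$ of the coupling function restricted to its graph. From this function, which is conjugate to that of Fitzpatrick [6], he derives the rules for sums and for compositions with linear maps. Such representations have since become a tool in homogenization [2,13,21], where the cell problem is an infinite-dimensional instance of these rules. Two converse questions arise: (a) which operators do the rules generate from a given family, and (b) which operators can be manufactured as composites of the members of the family?

Question (b) is the G-closure problem [14,20]. For nonlinear materials one has bounds [17] and a reduction to periodic mixtures [3,18]. The complete answers known to us at unbounded contrast concern linear reciprocal media, notably those of Milton and Cherkaev [15] and of Camar-Eddine and Seppecher [5].

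Here we show that, for conduction in dimension $d\ge3$ at unbounded contrast, the two questions have the same answer up to rescaling of the fields. The answer is obtained by convexifying the coupling at several points of the graph at once. Thus the div–curl identity accounts for all the restrictions on rescaled effective laws. The constituents may be nonlinear and anisotropic, and need not have a potential. We make no claim about bounded contrast or prescribed volume fractions.

## 2. A representation of families of operators by convex cones

Let $X:=\mathbb R^d$, with basis $(e_\alpha)$, let $Z:=X\times X$ and $c(\xi,j):=\langle j,\xi\rangle$. Operators are identified with their graphs. Fix $p\in(1,\infty)$. A *law* is a continuous strictly monotone map $a:X\to X$ such that $a(0)=0$ and, for some $\kappa>0$ depending on $a$,
$$|a(E)|\le\kappa(1+|E|^{p-1}),\qquad \langle a(E),E\rangle\ge\kappa^{-1}|E|^p-\kappa .$$
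Every law is a homeomorphism of $X$. A family $\mathcal A$ of laws has *unbounded contrast* if it contains all the multiples $\sigma b$, $\sigma>0$, of some law $b$.

A *composite* over $\mathcal A$ is a measurable map $x\mapsto a_x\in\mathcal A$ which takes finitely many values and is $\ell\mathbb Z^d$-periodic for some $\ell>0$. Let $[\,\cdot\,]$ denote the mean over a period. The *effective law* is
$$a_{\rm hom}(\xi):=[a_x(\xi+\nabla v)],\qquad\text{where } v\in W^{1,p}_{\rm per},\quad \operatorname{div}a_x(\xi+\nabla v)=0 .$$
If $E\in L^p$ is a periodic gradient field and $J\in L^{p'}$ is periodic and divergence free, then
$$[\langle J,E\rangle]=\langle[J],[E]\rangle. \tag{1}$$
Hence $a_{\rm hom}$ is monotone. The Browder–Minty theorem, applied with unknown $v$ and then with unknown $(\xi,v)$, shows that $a_{\rm hom}$ is well defined and that $I+a_{\rm hom}$ is onto. So it is maximal monotone.

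A *network* over $\mathcal A$ is an operator of the form
$$N=\Big\{\Big(\xi,\sum_\nu w_\nu B_\nu^{\mathsf T}J_\nu\Big):\ \exists\eta\in\mathbb R^m,\ J_\nu=a_\nu(B_\nu\xi+C_\nu\eta),\ \sum_\nu w_\nu C_\nu^{\mathsf T}J_\nu=0\Big\}, \tag{2}$$
where $\nu=1,\dots,r$, $a_\nu\in\mathcal A$, $w_\nu>0$, $m\ge0$, and $B_\nu:X\to X$, $C_\nu:\mathbb R^m\to X$ are linear. Networks come from the calculus rules. Indeed $N=(PT^{-1}P^{\mathsf T})^{-1}$, where $T:=\sum w_\nu(B_\nu,C_\nu)^{\mathsf T}a_\nu(B_\nu,C_\nu)$ and $P(\xi,\eta):=\xi$.

An operator $M$ is *approximable* by a class of operators if, for every finite $F\subset M$ and every $\varepsilon>0$, some member of the class passes within $\varepsilon$ of each point of $F$. When all the operators involved are maximal monotone, this means that $M$ is the graph limit of a sequence in the class [19, Chapter 12].

For $z=((\xi_i,j_i))_{i\le K}\in Z^K$ set
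$$G(z):=(\langle j_i,\xi_k\rangle)_{i,k\le K}.$$
We represent $\mathcal A$ by the convex cones $\Gamma_K(\mathcal A)$ generated by the matrices $G(z)$ with $z\in a^K$, $a\in\mathcal A$. A *multiplier* of $\mathcal A$ is an element of a dual cone, that is, a square matrix $\Lambda$ such that
$$\sum_{i,k}\Lambda_{ik}\langle a(E_i),E_k\rangle\ge0\qquad\forall a\in\mathcal A,\ \forall E_1,\dots,E_K\in X .$$

Finally, fix an exponent $q$ and define the dilations $D_t(\xi,j):=(t\xi,t^{q-1}j)$, $t>0$. For $q=2$ they are changes of units which preserve conductivities.

**Theorem 2.1.** *Let $d\ge3$, $1<q<d$, and let $\mathcal A$ be a family of laws with unbounded contrast. For a maximal monotone operator $M\subset Z$ the following assertions are equivalent:*

(a) *$M$ is approximable by the operators $D_t(a_{\rm hom})$, where $t>0$ and $a_{\rm hom}$ is the effective law of a composite over $\mathcal A$;*

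(b) *$M$ is approximable by networks over $\mathcal A$;*

(c) *$G(z)\in\operatorname{cl}\Gamma_K(\mathcal A)$ for all $K$ and all $z\in M^K$;*

(d) *$\sum\Lambda_{ik}\langle j_i,\xi_k\rangle\ge0$ for every multiplier $\Lambda$ of $\mathcal A$ and all $(\xi_i,j_i)\in M$.*

*If $\mathcal A$ is stable under the dilations $D_t$, one can take $t=1$ in* (a).

The implication (a)⇒(d) is the classical argument of compensated compactness [20]. One averages the multiplier inequality over a period, uses (1), notes that $D_t$ multiplies $G$ by $t^q$, and passes to the limit. The bipolar theorem gives (c)⇔(d). The last assertion holds because $D_t(a_{\rm hom})$ is the effective law of $x\mapsto D_t(a_x)$. We prove (c)⇒(b) in Section 3 and (b)⇒(a) in Section 4.

**Example 1.** For a probability vector $\mu$, the matrix $\operatorname{diag}\mu-\mu\mu^{\mathsf T}$ is a multiplier of every family. The corresponding inequalities read $\sum\mu_ic(z_i)\ge c(\sum\mu_iz_i)$. Together they form the criterion $p_M\ge c$ for monotonicity of [16, Proposition 2.2].

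**Example 2.** If $M$ is maximal monotone, then
$$M=\{(\xi,j):\ \exists\eta\in X,\ (2j,0)\in\partial p_M(\xi,\eta)+(\eta,-\xi)\}.$$
Indeed, the right-hand side is monotone. It contains $M$ (take $\eta=j$), since the convex function $p_M$ touches $c$ from above along $M$. This variant of the representation of Krauss [11] eliminates a hidden variable from the sum of a subdifferential and a skew map. It motivates (2) and Corollary 5.1.

We measure errors with the Fitzpatrick gap $\gamma_M(z):=\sup_{z'\in M}\big(-c(z-z')\big)$. For a law $a$, the function $\gamma_a+c$ is convex, and it is finite by the growth conditions. So $\gamma_a$ is continuous. It is nonnegative and vanishes on $a$. The following estimates are of a familiar kind (compare [21]).

**Lemma 2.2.** (i) *If $M$ is maximal monotone, then $\operatorname{dist}(z,M)^2\le2\gamma_M(z)$.*

(ii) *For a composite, a bounded periodic gradient field $E$ and a bounded periodic divergence-free field $J$, one has*
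$$\operatorname{dist}\big(D_t([E],[J]),D_t(a_{\rm hom})\big)^2\le2t^q\,[\gamma_{a_x}(E,J)].$$

**Proof.** (i) Given $z=(\xi,j)$, Minty's theorem provides $z'=(\xi',j')\in M$ with $\xi'+j'=\xi+j$. Then $|z-z'|^2=-2c(z-z')$.

(ii) Let $z:=([E],[J])$, and let $E',J'$ be the cell fields of a point $z'\in a_{\rm hom}$. By (1),
$$-c(z-z')=[-\langle J-J',E-E'\rangle]\le[\gamma_{a_x}(E,J)].$$
Since $c\circ D_t=t^qc$, it remains to apply (i) to $D_t(a_{\rm hom})$. ∎

## 3. The operators generated by the calculus rules

The equivalence of (b) and (d) is a counterpart for monotone operators of the theorems of Kwapień [12] and Hernandez [9], which recognize quotients of subspaces of $L^p$ spaces by matrix inequalities. The difficulty is that a network requires an exact identity between matrices, while (c) gives an approximate one. We need a qualification condition, and any nonlinearity provides it.

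For $E\in X^K$ write $\Lambda E:=(\sum_k\Lambda_{ik}E_k)_i$ and $a(E):=(a(E_i))_i$.

**Lemma 3.1.** *Suppose $\mathcal A$ contains a nonlinear law $a$. Let $\xi\in X^K$ have nonzero, pairwise linearly independent components. Then the only multiplier $\Lambda$ of $\mathcal A$ with $\Lambda\xi=0$ is $0$.*

**Proof.** Set $U:=\{E\in X^K:\Lambda E=0\}$ and $U':=\{J\in X^K:\Lambda^{\mathsf T}J=0\}$. For $E\in U$, $H\in X^K$ and $s\in\mathbb R$, the multiplier inequality at $E+sH$ reads $s\langle a(E+sH),\Lambda H\rangle\ge0$. Letting $s\to0$ from both sides gives $a(E)\in U'$. Likewise, for $J\in U'$ the inequality $s\langle H,\Lambda a^{-1}(J+sH)\rangle\ge0$ gives $a^{-1}(J)\in U$. Thus $a(U)=U'$.

Suppose $\Lambda\ne0$. Choose a nonzero vector $\mu$ in the row space of $\Lambda$ with minimal support $T$. Since $\sum\mu_k\xi_k=0$, the set $T$ has at least three elements. By minimality, the vectors of the row space supported in $T$ are multiples of $\mu$. Hence the projection of $U$ on $X^T$ is $\{E:\sum_{k\in T}\mu_kE_k=0\}$.

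As $a$ is bijective, the projection of $U'$ on $X^T$ is also a proper subset. Since $U'=(\ker\Lambda^{\mathsf T})\otimes X$, there is a nonzero $\mu'\in\mathbb R^T$ such that
$$\sum_{k\in T}\mu_kE_k=0\quad\Longrightarrow\quad\sum_{k\in T}\mu'_k\,a(E_k)=0 .$$
We may assume that $1,2,3\in T$ and $\mu'_1\ne0$. Put $F_k(y):=\mu_k'a(y/\mu_k)$. Taking the other $E_k$ equal to $0$, we get
$$F_1(-y-y')+F_2(y)+F_3(y')=0\qquad\forall y,y'\in X.$$
Since $F_k(0)=0$, we have $F_2(y)=F_3(y)=-F_1(-y)$, so $F_1$ is additive. Being continuous, it is linear. Then $a$ is linear, a contradiction. ∎

**Proposition 3.2.** *Let $z=((\xi_i,j_i))\in Z^K$ satisfy $G(z)\in\operatorname{cl}\Gamma_K(\mathcal A)$. Suppose that the $\xi_i$ span $X$ and that $0$ is the only multiplier with $\Lambda\xi=0$. Then for each $\varepsilon>0$ some network over $\mathcal A$ contains points $(\xi_i,j_i')$ with $|j'_i-j_i|<\varepsilon$ for all $i$.*

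**Proof.** Let $\Gamma:=\Gamma_K(\mathcal A)$, and let $V$ be the range of the injective linear map $j'\mapsto(\langle j_i',\xi_k\rangle)$ on $X^K$. Then $V^\perp=\{\Lambda:\Lambda\xi=0\}$. Let $\pi$ be the orthogonal projection on $V^\perp$.

By assumption, the convex cone $\pi(\Gamma)$ has dual cone $\{0\}$ in $V^\perp$, so $\pi(\Gamma)=V^\perp$. Choose preimages in $\Gamma$ of the vectors of a basis and of their opposites. This yields a constant $\kappa$ such that each $\Lambda\in V^\perp$ equals $\pi(H)$ for some $H\in\Gamma$ with $|H|\le\kappa|\Lambda|$.

Let $G_n\in\Gamma$ tend to $G(z)\in V$. There are $H_n\in\Gamma$ with $H_n\to0$ and $G_n+H_n\in V$. So for some $j'$ as close to $j$ as we wish,
$$\langle j_i',\xi_k\rangle=\sum_{\nu=1}^rw_\nu\langle a_\nu(E_i^\nu),E_k^\nu\rangle\qquad\forall i,k, \tag{3}$$
with $w_\nu>0$, $a_\nu\in\mathcal A$ and $E_i^\nu\in X$.

The span of the vectors $(\xi_k,(E_k^\nu)_\nu)$ in $X\times X^r$ projects onto $X$. It can therefore be written as $\{(y,(B_\nu y+C_\nu\eta)_\nu):y\in X,\ \eta\in\mathbb R^m\}$. For fixed $i$, identity (3) extends by linearity to this span. This means that
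$$j_i'=\sum w_\nu B_\nu^{\mathsf T}a_\nu(E_i^\nu),\qquad \sum w_\nu C_\nu^{\mathsf T}a_\nu(E_i^\nu)=0.$$
Thus $(\xi_i,j'_i)$ belongs to the network (2). ∎

**Proof of (c)⇒(b).** Take $b\in\mathcal A$ and $\varepsilon>0$. Let $M_\varepsilon$ be the image of $M$ under the map $(\xi,j)\mapsto(\xi',j')$ given by
$$j':=j+\varepsilon b(\xi),\qquad\xi':=\xi+\varepsilon b^{-1}(j').$$
This map tends pointwise to the identity as $\varepsilon\to0$, so it suffices to approximate $M_\varepsilon$. The identity
$$\langle j_i',\xi_k'\rangle=\langle j_i,\xi_k\rangle+\varepsilon\langle b(\xi_i),\xi_k\rangle+\varepsilon\langle j_i',b^{-1}(j_k')\rangle$$
shows that $M_\varepsilon$ satisfies (c). With the strict monotonicity of $b$, it also shows that $\langle j_1'-j_2',\xi_1'-\xi_2'\rangle>0$ for distinct points of $M$. So $(\xi,j)\mapsto\xi'$ is continuous and injective on $M$. By Minty's theorem $M$ is homeomorphic to $X$, and by invariance of domain this map is open.

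Suppose $\mathcal A$ contains a nonlinear law. By openness, any finite subset of $M_\varepsilon$ can be slightly moved and then enlarged, within $M_\varepsilon$, so that its first components are pairwise independent and span $X$. Lemma 3.1 and Proposition 3.2 then apply.

Suppose all the laws of $\mathcal A$ are linear. Then every matrix $\mu\mu^{\mathsf T}$ is a multiplier, so $c\ge0$ on the span of $M$. By maximality $M$ is a subspace, and $M_\varepsilon$ is the graph of a linear map on $X$. Apply Proposition 3.2 to the points of $M_\varepsilon$ lying over a basis of $X$, for which $\Lambda\xi=0$ forces $\Lambda=0$. This suffices, because the networks are now subspaces too. ∎

## 4. Realization of the calculus rules by composites

The couplings in (2) are those of ideal transformers. Because of the maximum principle, one cannot simply build such transformers from conductors. Instead we make the hidden variable $\eta$ the transverse field of a slab in a lattice of dimension $d+m$, and we wire this slab into $\mathbb R^d$. Thin, highly conducting connections are a known device in three dimensions [5]; here they carry the extra dimensions.

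The next statement yields (b)⇒(a) and completes the proof of Theorem 2.1.

**Proposition 4.1.** *Let $d\ge3$, $1<q<d$, and let $\mathcal A$ have unbounded contrast. Every network over $\mathcal A$ is approximable by the operators $D_t(a_{\rm hom})$ associated with composites over $\mathcal A$.*

**Proof.** Fix $\varepsilon>0$ and finitely many points $(\xi,j)$ of the network (2), with their associated $\eta$, $J_\nu$ and $E_\nu:=B_\nu\xi+C_\nu\eta$. We construct one composite and, for each of these points, a pair of fields to which Lemma 2.2 applies.

*Step 1: rational data.* Restricting $\eta$ to a subspace, we may assume that $\eta\mapsto(C_\nu\eta)_\nu$ is injective. Then $(J_\nu)\mapsto\sum w_\nu C_\nu^{\mathsf T}J_\nu$ is onto, so the orthogonal projection on its kernel depends continuously on the data. Replace $w_\nu,B_\nu,C_\nu$ by close rational data, project $(J_\nu)$ on the new kernel, and recompute $E_\nu$ and $j$. By repeating indices, make all the weights equal to one number $w$. We may thus assume, after moving $j$ by less than $\varepsilon$, that
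$$\sum C_\nu^{\mathsf T}J_\nu=0,\qquad j=w\sum B_\nu^{\mathsf T}J_\nu,\qquad w\sum\gamma_{a_\nu}(E_\nu,J_\nu)<\varepsilon. \tag{4}$$
Adding an idle variable if necessary, assume $m\ge1$. Choose a positive integer $n$ such that the matrices $A_\nu:=n(B_\nu,C_\nu)$ have integer entries. With $\zeta:=(\xi,\eta)/n$ we have $E_\nu=A_\nu\zeta$.

We shall choose, in this order, a small $\delta\in(0,1/2)$, a large integer $L$ and a large integer $R$. Define $\ell$ and $t$ by
$$t=n\ell,\qquad t^qR^mL^d=w\,\ell^d. \tag{5}$$
Since $q<d$, this is possible, and $\ell,t\to\infty$ as $R\to\infty$.

*Step 2: blocks and wires.* Let $Q:=[0,L]^d$. A *terminal* is an integer point with one coordinate in $\{0,L\}$ and the others in $\{1,\dots,L-1\}$. Let $P(x)$ be the closed cube of side $1-\delta$ centred at $x$. When $x$ is a terminal, we call $P(x)$ an *electrode*.

Let $\Omega:=\{1,\dots,R\}^m$. For each $(y,\nu)\in\Omega\times\{1,\dots,r\}$ place a translate of $Q$, called a *block*, in such a way that the concentric cubes of side $L+2$ are disjoint and lie in $(0,\ell)^d$. There is room for large $R$, because by (5) the blocks have volume fraction $rwt^{-q}\to0$. Repeat the pattern periodically. The blocks are then indexed by $(k,y,\nu)$ with $k\in\mathbb Z^d$, and on each block we use the coordinates of $Q$.

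Give the electrode $P(x)$ of the block $(k,y,\nu)$ the *label*
$$(k,y)+A_\nu^{\mathsf T}x\in\mathbb Z^d\times\mathbb Z^m .$$
Each label is carried by finitely many electrodes. Translation by $\ell k'$ adds $(k',0)$ to the labels, and finitely many labels are used modulo these translations.

The complement of the blocks and electrodes is open and connected. For each label $(0,y')$ in use, choose a point of this complement. Join it, by polygonal arcs in the complement, to the outer faces of the electrodes with that label. Since $d\ge3$, a small perturbation makes the projections of all these arcs to the torus $\mathbb R^d/\ell\mathbb Z^d$ simple and disjoint, apart from their common origins.

Take thin neighbourhoods of the arcs and electrodes, and translate them. We obtain bounded connected open sets $W_\lambda$, one for each label in use, such that:

- their closures are disjoint, and $W_{\lambda+(k,0)}=W_\lambda+\ell k$;
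- $W_\lambda$ contains the electrodes with label $\lambda$;
- $\overline{W_\lambda}$ meets the blocks only within the open cubes of side $1-\delta/2$ concentric with these electrodes.

Let $W$ be their union. This geometry is the same for all the chosen points $(\xi,j)$.

*Step 3: the gradient field.* Let $\chi$ be a smooth function, supported in the open unit cube centred at $0$ and equal to $1$ on the concentric cube of side $1-\delta/2$. Set
$$\Psi(x):=x-\sum_{x_0\text{ terminal}}\chi(x-x_0)(x-x_0).$$
Define $u:=\langle\zeta,(k,y)\rangle+\langle E_\nu,\Psi(x)\rangle$ on the block $(k,y,\nu)$, and $u:=\langle\zeta,\lambda\rangle$ on $\overline{W_\lambda}$. By the definition of the labels, the two formulas agree near every point where both apply.

Translation by $\ell k$ adds $\langle\xi,k\rangle/n$ to $u$. Subtracting the corresponding linear function and using a partition of unity on the torus, we extend $u$ to a smooth function on $\mathbb R^d$ with the same property. Then $E:=\nabla u$ is periodic and
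$$[E]=\xi/t,\qquad E=0\ \text{ on }W.$$
In each block, $E=E_\nu$ on $Q':=[\frac12,L-\frac12]^d$. On the whole block, $|E|$ is bounded independently of $L$ and $R$.

*Step 4: the current.* A *column* of a block is a segment from a terminal $x$ with $x_\alpha=0$ to the terminal $x+Le_\alpha$. Its *type* is $(\nu,\alpha,x)$. Regard each column of one period cell as an oriented edge joining the $\mathbb Z^m$-components of the labels of its ends. For the block $(y,\nu)$ this edge starts at $y+nC_\nu^{\mathsf T}x$ and has increment $nLC_\nu^{\mathsf T}e_\alpha$.

Assign to each type the number $\langle J_\nu,e_\alpha\rangle$. The sum of the increments weighted by these numbers is
$$nL(L-1)^{d-1}\sum_\nu C_\nu^{\mathsf T}J_\nu=0 .$$
As the increments are integer vectors, this relation is a real linear combination of integer relations among them. Each integer relation describes a closed walk in $\mathbb Z^m$, in which every type is used the prescribed number of times, forwards or backwards according to the sign.

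Send a unit current along every translate of such a walk whose edges are all present. Then form the above linear combination. We obtain currents $\iota$ in the columns which satisfy Kirchhoff's law at each vertex and are bounded independently of $R$. Moreover, $\iota=\langle J_\nu,e_\alpha\rangle$ in all the columns of the block $(y,\nu)$, unless $y$ is within a distance independent of $R$ from $\mathbb Z^m\setminus\Omega$. Call the blocks where these equalities hold *good*. The proportion of the other blocks is $O(1/R)$. Extended periodically, the currents satisfy Kirchhoff's law at every label.

Let $\theta$ be the uniform probability density on $P(0)$. To a column with current $\iota$ associate the field
$$\iota\,e_\alpha\int_0^L\theta(\cdot-x-se_\alpha)\,ds .$$
It is supported in the block and its electrodes, and its divergence is $\iota\,\theta(\cdot-x)-\iota\,\theta(\cdot-x-Le_\alpha)$.

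The divergence of the sum of these fields vanishes outside $W$. In each $W_\lambda$ it is a bounded function with compact support, and its integral is zero by Kirchhoff's law. Such a function is the divergence of a bounded field supported in $W_\lambda$: solve the divergence equation in $W_0^{1,s}$, $s>d$, on a smooth connected subdomain [7, Section III.3]. Subtracting these corrections periodically, we get a bounded, periodic, divergence-free field $J$. It vanishes outside the blocks and $W$.

To compute $[J]$, apply (1) with the field $E'$ that Step 3 associates to a pair $(\xi',0)$. The corrections contribute nothing, since $E'=0$ on $W$. A column contributes its current times the potential difference between its ends, namely $\iota L\langle B_\nu\xi',e_\alpha\rangle$. Using (5), and summing over the columns of one cell, we find
$$t^{q-1}[J]=\frac{w}{R^mL^{d-1}}\sum\iota\,B_\nu^{\mathsf T}e_\alpha\ \longrightarrow\ \Big(1-\frac1L\Big)^{d-1}j\qquad(R\to\infty). \tag{6}$$

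*Step 5: the phases.* Put $a_x:=a_\nu$ on the part of the block $(k,y,\nu)$ lying outside $W$.

On that part of a good block, $|J|\le2^{d-1}|J_\nu|$. On the cubes $P(x)$ with $x\in\{1,\dots,L-1\}^d$ we have $(E,J)=(E_\nu,(1-\delta)^{1-d}J_\nu)$. These cubes fill the fraction $(1-\delta)^d$ of $Q'$, and $E=E_\nu$ on all of $Q'$. Since $\gamma_{a_\nu}$ is continuous, a good block satisfies
$$L^{-d}\int_{Q\setminus W}\gamma_{a_\nu}(E,J)\le\gamma_{a_\nu}(E_\nu,J_\nu)+\omega(\delta)+\kappa(\delta)/L,$$
where $\omega$ and $\kappa$ do not depend on $L$ or $R$, and $\omega(\delta)\to0$ as $\delta\to0$. For the other blocks the left-hand side is bounded independently of $R$.

By (4), (5) and (6), we can therefore choose $\delta$, then $L$, then $R$, so that for each of the given points these phases contribute less than $2\varepsilon$ to $t^q[\gamma_{a_x}(E,J)]$, and $|t^{q-1}[J]-j|<\varepsilon$.

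The geometry and the fields are now fixed. Let $b$ be a law whose positive multiples belong to $\mathcal A$. Put $a_x:=\sigma b$ on $W$, where $E=0$, and $a_x:=\sigma^{-1}b$ on the remaining region, where $J=0$. We have
$$\gamma_{\sigma b}(0,J)=\sup_{y\in X}\big(\langle J,y\rangle-\sigma\langle b(y),y\rangle\big),\qquad\gamma_{\sigma^{-1}b}(E,0)=\sigma^{-1}\gamma_b(E,0).$$
Both tend to $0$ as $\sigma\to\infty$, uniformly on bounded sets. For the first, note that $\langle b(y),y\rangle/|y|$ has a positive lower bound outside each ball centred at $0$.

For large $\sigma$ we thus have $t^q[\gamma_{a_x}(E,J)]<3\varepsilon$. By Lemma 2.2, each of the original points lies within $2\varepsilon+\sqrt{6\varepsilon}$ of $D_t(a_{\rm hom})$. ∎

## 5. Some explicit closures

The families in the three corollaries below are stable under dilations, so no rescaling occurs. Let $S$ be the skew map with $Se_1=e_2$, $Se_2=-e_1$ and $Se_\alpha=0$ for $\alpha>2$. For $\sigma,\tau>0$ and $\beta\in\mathbb R$, consider the laws
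$$\sigma E+\beta SE,\qquad\sigma E+(\langle E,e_1\rangle-\tau)^+e_1,\qquad\sigma E+(|E|-\tau)^+E/|E| .$$
We call them *Hall conductors*, *diodes* and *varistors*. The first are linear, and the others are gradients of convex functions.

**Corollary 5.1.** *Let $d\ge3$ and let $M$ be maximal monotone with $0\in M(0)$. Then $M$ is a graph limit of effective laws of composites of Hall conductors and diodes. If $M$ is odd, varistors can be used instead of diodes.*

**Proof.** Take $p=q=2$, and let $\Lambda$ be a multiplier. We identify it in the manner of Willems and Brockett [22]. Testing Hall conductors with $E_i=e_1$, $E_k=e_2$, the other fields zero and $\beta$ arbitrary gives $\Lambda_{ik}=\Lambda_{ki}$.

Next test the nonlinear laws with $\tau=1$, $\sigma\to0$ and $E_k=s_ke_1$, where only $s_i$ exceeds the threshold. Dividing by $s_i-1$ and letting $s_i\downarrow1$, we get $\Lambda_{ii}+\sum_{k\ne i}\Lambda_{ik}s_k\ge0$. This holds for all $s_k\le1$ in the case of diodes, and for all $|s_k|\le1$ in the case of varistors.

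In both cases $\rho_i:=\Lambda_{ii}-\sum_{k\ne i}|\Lambda_{ik}|\ge0$. For diodes, moreover, $\Lambda_{ik}\le0$ when $k\ne i$. For $z_i=(\xi_i,j_i)\in M$, every term on the right of
$$\sum_{i,k}\Lambda_{ik}\langle j_i,\xi_k\rangle=\sum_i\rho_i\,c(z_i)+\sum_{i<k}|\Lambda_{ik}|\,c\big(z_i+\operatorname{sgn}(\Lambda_{ik})z_k\big)$$
is then nonnegative. So assertion (d) holds. ∎

**Corollary 5.2.** *Let $d\ge3$, $1<p<d$, and let $\|\cdot\|$ be a norm on $\mathbb R^d$. The following assertions are equivalent:*

(a) *$\|\cdot\|^p$ is a locally uniform limit of energies $\varphi_\sigma(\xi):=\min_{v\in W^{1,p}_{\rm per}}[\sigma|\xi+\nabla v|^p]$, where $\sigma$ is periodic and measurable with finitely many positive values;*

(b) *$(\mathbb R^d,\|\cdot\|)$ is isometric to a quotient of a closed subspace of an $L^p$ space.*

**Proof.** The norm $\varphi_\sigma^{1/p}$ is a quotient norm of the space of gradient fields in $L^p(\sigma\,dx;\ell_2^d)$, which embeds isometrically in an $L^p$ space. Property (b) passes to limits of norms, because ultraproducts of $L^p$ spaces are $L^p$ spaces [8]. Thus (a)⇒(b).

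Conversely, let $\pi:Y\to\mathbb R^d$ be a metric quotient map with $Y\subset L^p$ closed, and let $M:=\partial(\|\cdot\|^p/p)$. Given $(\xi_i,j_i)\in M$, choose $f_i\in Y$ with $\pi f_i=\xi_i$ and $\|f_i\|_p=\|\xi_i\|$. Then $j_i\circ\pi$ is a subgradient at $f_i$ of the differentiable function $\|\cdot\|_p^p/p$ on $Y$. Hence
$$\langle j_i,\xi_k\rangle=\int|f_i|^{p-2}f_if_k .$$
Testing with the fields $f_ie_1$ and integrating, we see that $M$ satisfies every multiplier inequality of the laws $\sigma|E|^{p-2}E$. By Theorem 2.1 with $q=p$, $M$ is a graph limit of operators $\nabla\varphi_\sigma/p$. All the energies attain their minimum $0$ at the origin. So they converge locally uniformly, by Attouch's theorem [19, Theorems 12.35 and 7.17]. ∎

For a linear law $a$ with symmetric part $a_s$, set $h(a):=\|a_s^{-1/2}(a-a_s)a_s^{-1/2}\|$. This is the tangent of its Hall angle. Three-dimensional composites are known to modify the weak-field Hall effect drastically [4,10]. The next statement gives the exact range of the conductivity at any field strength.

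**Corollary 5.3.** *Let $d\ge3$ and let $a_0,a$ be linear laws. Then $a$ is a limit of effective laws of composites of $a_0$ and the laws $\sigma I$, $\sigma>0$, if and only if $h(a)\le h(a_0)$.*

**Proof.** Take $p=q=2$ and $h_0:=h(a_0)$. The condition $h(a)\le h_0$ is the multiplier inequality
$$\langle aE_1,E_2\rangle-\langle aE_2,E_1\rangle\le h_0\big(\langle aE_1,E_1\rangle+\langle aE_2,E_2\rangle\big),$$
so it is necessary.

If it holds, $a$ is congruent to a direct sum of an identity and of planar blocks $I+\beta S$ with $0\le\beta\le h_0$. Each such block is a convex combination of the planar blocks $I$ and $I+h_0S$, and the latter occurs in the normal form of $a_0$. So $a$ is a network with $m=0$. ∎

We end with two examples which show the limits of the theorem.

**Example 3.** *Rescaling cannot be dropped for general families.* Take $p=q=2$ and $a(E):=E+\beta\psi(E)SE$, where $\psi$ is a smooth cutoff equal to $1$ near $0$ and $\beta>0$ is small. Let $\mathcal A$ consist of $a$ and the laws $\sigma I$. Then $I+\beta S=\lim_{t\to\infty}D_t(a)$ satisfies the assertions of Theorem 2.1.

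However, for some constant $\kappa$, all the members of $\mathcal A$ satisfy $G_{12}-G_{21}\le\kappa(G_{11}^{1/2}+G_{22}^{1/2})$. By (1) and Jensen's inequality, so do the effective laws and their limits. The law $I+\beta S$ violates this inequality at large fields.

**Example 4.** *Corollary 5.3 fails in the plane.* Consider a planar composite of $I+S$ and of laws $\sigma I$, and let $E_1,E_2$ be the cell fields with means $e_1,e_2$. Then $[\det(E_1,E_2)]=1$. Alessandrini and Nesi [1] proved that $\det(E_1,E_2)>0$ almost everywhere for any periodic uniformly elliptic planar conductivity, symmetric or not. Hence (1) gives
$$\langle a_{\rm hom}e_1,e_2\rangle-\langle a_{\rm hom}e_2,e_1\rangle\le2.$$
So $2(I+S)$ is not a limit of effective laws, although it has the same Hall angle as $I+S$.
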